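# The Seven-Eighths Law for Continuous Full-Rank Basis Sets in Equivariant GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cen et al. build complete equivariant graph neural networks (GNNs) from a complete scalar function and a full-rank set of steerable features. They show that such a set exists for each asymmetric geometric graph, and their fast canonical form assumes four non-coplanar virtual nodes. We ask how many graph-level channels one *continuous* model needs in order to have full rank on *all* asymmetric graphs with $N$ distinct nodes.

For fully connected graphs with $D$ real parameters, fixed feature widths and any fixed feature type other than an invariant scalar, the answer is $\frac78D$, up to an error $O(N)$. With one weight per edge, $\frac7{16}N^2+O(N)$ channels, or virtual nodes, are therefore necessary and sufficient. Our upper bound in degree $l$ is $\frac78D+\frac N4+2l+1$ for every fixed topology. With three real features per node and none on edges, it is attained up to an additive constant for infinitely many $N$. For plain point clouds the answer lies between $\frac{21}8N-O(\log N)$ and $\frac{23}8N+2l+1$, and exceeds $\frac{11}4N-44$ for infinitely many $N$.

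## 1 Introduction

Molecules and particle systems are commonly modelled as geometric graphs, whose nodes have positions in space and whose nodes and edges may carry features. Equivariant GNNs process these graphs in a way that respects rigid motions and reflections. A central design goal is completeness, the ability to approximate every continuous equivariant function.

Cen et al. [1] approach this goal through the *dynamic method*,
$$\phi(\mathcal G)=\sum_{c=1}^{C}w_c(\mathcal G)\,v_c(\mathcal G).\tag{1}$$
The weights $w_c$ are invariant scalars, and the degree-$l$ features $v_c$ must span the output space. On a single asymmetric graph, $C=2l+1$ features suffice. Their $O(N^2)$ canonical form uses the case $l=1$: it assumes an equivariant generator of four non-coplanar virtual nodes.

A trained network, however, is one continuous function shared by all inputs. General position shows that about $D+2l$ continuous channels can span on all asymmetric graphs with $D$ parameters. This leaves the whole range between a constant and $D$.

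In this paper, we locate the answer within that range. The following bounds hold for fully connected graphs with distinct nodes and any fixed feature type other than an invariant scalar.

| Inputs | Channels necessary | Channels sufficient |
|---|---|---|
| One weight per edge | $\frac7{16}N^2-O(N)$ | $\frac7{16}N^2+O(N)$ |
| Three features per node, $N=2^s+16$ | $\frac{11}2N-O(1)$ | $\frac{11}2N+O(1)$ |
| Point clouds near a worst-case noncollinear conformation | $\frac{21}8N-O(\log N)$ | $\frac{21}8N+O(1)$ |
| All point clouds, $N=2^s+16$ | $\frac{11}4N-O(1)$ | $\frac{23}8N+O(1)$ |

The denominator eight is the order of the symmetry group of a rectangular box. Symmetric graphs are excluded from the domain, but they leave holes in it. The holes left by box-symmetric graphs force the lower bounds. The upper bound shows that larger symmetry groups, although they leave holes of higher codimension, cannot push the count beyond $\frac78D+\frac N4+2l+1$.

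## 2 Related Work

**Basis sets and virtual nodes.** Villar et al. [2] and Domina et al. [3] expand equivariant functions using scalar coefficients attached to nodes or tuples of nodes. In (1), each coefficient and each basis feature belongs to the whole graph, as do the virtual nodes of [1, 4]. Rank loss on symmetric inputs is studied in [5, 6]. Under analyticity and attainability assumptions, [6] also obtains full span on any finite collection of inputs for almost all parameters. We study rank loss on asymmetric inputs that no choice of parameters can avoid.

**Topological limits of equivariant models.** Continuous canonicalization of point clouds is impossible in general [7], and a single continuous pseudoscalar generally cannot detect chirality [8]. These facts already warn against four virtual nodes. The closest quantitative result we know is due to Lin et al. [9]. For suitable feature types, they preserve input symmetry once the channel multiplicity exceeds the dimension of the data manifold. They also give a Borsuk–Ulam example on spheres where this count is tight. For full rank on the space of geometric graphs, we show that dimension counting is not tight.

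**Methods.** Our mod 2 arguments use the Euler class method on products of spheres [10, 11]. Using complex-oriented cohomology to reach all sizes with logarithmic loss follows the strategy of nonimmersion theorems for projective spaces [12]. The manifolds of nested pairs in Appendix A.4 are classical [13]. The upper bound combines the ampleness of elementary abelian subgroups [14], obstruction theory for odd maps in the spirit of Conner and Floyd [15], and a theorem of Haefliger and Hirsch [16].

## 3 Method

Section 3.1 fixes the setting. Sections 3.2 and 3.3 state the upper and lower bounds, and Section 3.4 applies them to the constructions of [1]. The theorems are proved in Appendix A.

### 3.1 Preliminaries

**Geometric graph.** Fix a simple graph $K$ on $N\ge4$ nodes, possibly with discrete labels such as atom types. A geometric graph with topology $K$ has pairwise distinct positions $x_i\in\mathbb R^3$, a feature in $\mathbb R^a$ on each node, and a feature in $\mathbb R^b$ on each edge. Let $W$ be the space of all features. These graphs form an open set $\mathcal X\subset\mathbb R^D$, where
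$$D=3N+\dim W=(3+a)N+b\,|E(K)|.$$
A graph is *asymmetric* if no nonidentity element of $\mathrm E(3)$ maps it to a relabelling of itself by $\operatorname{Aut}K$. *Fully connected* means that $K$ is complete and unlabelled. Point clouds are the fully connected case with $a=b=0$.

**Continuous full-rank basis set.** Fix a nontrivial irreducible representation $V$ of $\mathrm O(3)$, of degree $l$ and either parity, so that $\dim V=2l+1$. A *continuous basis set* consists of continuous maps $v_1,\dots,v_C$ from asymmetric graphs to $V$. Each is $\mathrm O(3)$-equivariant and invariant under translations and $\operatorname{Aut}K$. The set is *full-rank* at $\mathcal G$ if the vectors $v_c(\mathcal G)$ span $V$.

We write $C^*(N,a,b)$ for the least number of channels of a continuous basis set that is full-rank on all asymmetric fully connected graphs. Implied constants may depend on $a$ and $b$.

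### 3.2 Compressing the basis set: a perspective based on involutions

A group of commuting involutions in $\mathrm O(3)$ has at most eight elements. When it permutes a set of coordinates, its fixed subspace has at least one eighth of the full dimension. We turn this observation into a saving in channels.

**Theorem 1 (Global Basis Set).** *For every topology $K$, there is a continuous basis set with*
$$C\le\tfrac78D+\tfrac N4+2l+1$$
*channels that is full-rank on all asymmetric graphs. It can be chosen so that $\sum_cv_cv_c^\top=I$ on all of them.*

The term $N/4$ disappears if the graph stays near one conformation, as a vibrating molecule does.

**Theorem 2 (Local Basis Set).** *For every topology $K$, each noncollinear graph $\mathcal G_0$, symmetric or not, has an invariant neighbourhood whose asymmetric graphs admit a continuous full-rank basis set with at most $\frac78D+2l+2$ channels.*

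### 3.3 Reach the limit: graphs inside a box

Our hard examples are small asymmetric perturbations of a graph with the symmetry of a box.

**Theorem 3 (Seven-Eighths Lower Bound).** *Let $N\ge16$, $n=\lfloor N/8\rfloor$ and $m=(3+a)(n-1)+4bn(n-1)$. Suppose that*
$$C\le7m-224\log_2m,\qquad\text{or}\qquad C\le7q\ \text{ for a power of two }q<m.$$
*There is a noncollinear fully connected graph $\mathcal G_0$, every neighbourhood of which contains a compact set of asymmetric graphs on which no continuous basis set with $C$ channels is full-rank throughout. In particular,*
$$C^*(N,a,b)\ge\tfrac78D-O(bN+\log N).$$

Thus Theorem 1 is asymptotically sharp for fully connected graphs when $b\ge1$. When $b=0$, Theorem 2 is sharp up to $O(\log N+l)$. Larger motions, in which nodes exchange places, force additional channels.

**Theorem 4 (Cost of Exchanging Nodes).** *If $N=2^s+16$ with $s\ge4$, then*
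$$C^*(N,0,0)>\tfrac{11}4N-44,\qquad C^*(N,3,0)>\tfrac{11}2N-88.$$

For $a=3$ and $b=0$ we have $\frac78D+\frac N4=\frac{11}2N$. Hence the coefficient $\frac14$ in Theorem 1 cannot be reduced in general.

### 3.4 Consequences for complete models

**Corollary 5 (Number of Virtual Nodes).** *Consider continuous, permutation-invariant, $\mathrm E(3)$-equivariant generators of virtual nodes on asymmetric fully connected graphs with one weight per edge. The least number of virtual nodes that can be kept non-coplanar on all these graphs is $\frac7{16}N^2+O(N)$.*

*Proof.* Virtual nodes $z_0,\dots,z_C$ are non-coplanar exactly when the vectors $z_c-z_0$ span $\mathbb R^3$. Conversely, vector features $v_c$ give virtual nodes $\bar x,\bar x+v_1,\dots,\bar x+v_C$, where $\bar x$ is the centroid. So the least number is $C^*+1$ for $V=\mathbb R^3$. Apply Theorems 1 and 3 with $D=3N+\binom N2$. ∎

With this many virtual nodes, the distance vectors in the fast canonical form of [1] have $\Theta(N^3)$ entries in total.

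**Example 6 (One Hundred Nodes).** For point clouds with $N=100$, take $m=33$ and $q=32$. The least number of virtual nodes lies between $226$ and $291$. With one weight per edge, take $m=561$ and $q=512$. The number then lies between $3586$ and $4622$.

**Corollary 7 (Incompleteness for Any Weights).** *Under the hypotheses of Theorem 3, there are continuous equivariant targets $\phi_1,\dots,\phi_J$ and a compact set of asymmetric graphs with the following property. For every continuous basis set with $C$ channels, some graph in the set satisfies*
$$\sum_j\min_{w\in\mathbb R^C}\Big\|\phi_j(\mathcal G)-\sum_cw_cv_c(\mathcal G)\Big\|^2\ge1 .$$

*Proof.* Take the features of Theorem 1 as targets. Theorem 3 gives a graph and a unit vector $u$ orthogonal to every $v_c(\mathcal G)$. The sum is at least $\sum_j\langle u,\phi_j(\mathcal G)\rangle^2=1$. ∎

## 4 Conclusion

A full-rank basis set for one asymmetric graph needs $2l+1$ channels. A continuous one for all asymmetric fully connected graphs with edge features needs, asymptotically, seven eighths of the input dimension. The existence theorem of [1] concerns one graph at a time, and its fast canonical form is conditional, so neither is contradicted. Our bounds give the cost of meeting their full-rank condition with a single continuous model.

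## 5 Limitations

For plain point clouds, the global leading constant remains undetermined. We show only that $\limsup C^*(N,0,0)/N$ lies in $[\frac{11}4,\frac{23}8]$. The upper bounds are existence results on asymmetric graphs and give no efficient architecture. The lower bounds are worst-case statements, so they allow a few channels to succeed on almost all inputs. They concern graph-level basis sets and do not apply to expansions with a separate weight for each node or edge.

## A Theoretical Analysis and Proofs

Cohomology has coefficients in $\mathbb F_2$ unless stated otherwise. We write $Z_{hG}=EG\times_GZ$ for the Borel construction and $\mathbb Z_2$ for the 2-adic integers.

### A.1 Construction of small full-rank basis sets

Call a locally compact Hausdorff space *$\delta$-thick* if its compactly supported cohomology $H_c^j$ vanishes for all $j<\delta$. We use three standard facts.

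1. A convex open subset of $\mathbb R^d$ is $d$-thick.
2. A space is $\delta$-thick if a closed subset and its complement are, by the long exact sequence.
3. The source of a continuous map is $\delta$-thick if all fibres are, by the Leray spectral sequence with compact supports.

For a group action on $Z$, let $Z^{\rm odd}$ be the set of points whose stabilizer contains no element of order two. A closed subgroup of $\mathrm O(3)$ with no such element is finite of odd order.

We also use two published theorems.

- **Ampleness** (Brown, Jackowski–McClure; see [14]). Let $H$ be a finite group of even order, and let $\mathcal A(H)$ be the order complex of its nontrivial elementary abelian 2-subgroups. Then $\mathcal A(H)_{hH}\to BH$ is a mod 2 cohomology isomorphism.
- **Linearization** [16]. Include the linear isometries $\mathbb R^r\to\mathbb R^C$ into the odd maps $S^{r-1}\to S^{C-1}$. This inclusion is an isomorphism on $\pi_i$ for $i<2(C-r)-1$.

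**Lemma 8.** *Let a finite group $H$ act linearly on a vector space, preserving a nonempty convex open semialgebraic set $\Omega$. Suppose $\dim\Omega^A\ge\delta$ for every elementary abelian 2-subgroup $A$, including the trivial one. Then $\Omega^{\rm odd}/H$ is $\delta$-thick.*

*Proof.* Let $H^*_{c,H}(Z)$ be the reduced Borel cohomology of the one-point compactification of $Z$. It is the limit of a spectral sequence with terms $H^i(H;H_c^j(Z))$. Hence it vanishes below degree $\delta$ when $Z$ is $\delta$-thick.

For $s\in\mathcal A(H)$, let $A(s)$ be the largest subgroup in the chain supporting $s$. Consider the closed set
$$Z=\{(x,s)\in\Omega\times\mathcal A(H):x\in\Omega^{A(s)}\}.$$
Its fibres over $\mathcal A(H)$ are the sets $\Omega^{A(s)}$, so $Z$ is $\delta$-thick.

The other projection is a proper map onto $\Omega'=\Omega\setminus\Omega^{\rm odd}$, with fibre $\mathcal A(H_x)$ over $x$. By ampleness, it induces an isomorphism on the stalks of the Leray sheaves of the Borel constructions over $\Omega'/H$. Therefore $H^*_{c,H}(\Omega')\cong H^*_{c,H}(Z)$.

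For $j<\delta$, both outer terms of the exact sequence
$$H^{j-1}_{c,H}(\Omega')\to H^j_{c,H}(\Omega^{\rm odd})\to H^j_{c,H}(\Omega)$$
now vanish. The middle term equals $H_c^j(\Omega^{\rm odd}/H)$, because groups of odd order are mod 2 acyclic. ∎

**Lemma 9.** *Let $G=\mathrm O(3)$ act smoothly, with stabilizers of odd order, on a semialgebraic manifold $M$ of dimension $d+3$, where $d\ge2$. Suppose $M/G$ is $\delta$-thick. Let $e$ be an integer with $e+1>d-\delta$ and $2e\ge d+2$, and put $C=e+2l+1$. Then the free locus $M^{\rm free}$ carries continuous equivariant maps $v_1,\dots,v_C$ into $V$ with $\sum_cv_cv_c^\top=I$.*

*Proof.* Put $r=2l+1$, and let $B$ be a CW model of $M_{hG}$.

*Step 1: the obstruction groups have odd order.* Locally $M/G$ is a quotient of $\mathbb R^d$ by a linear group of odd order, so it is a mod 2 homology manifold. Poincaré duality gives
$$H^i(B)=H^i(M/G)=0\qquad(i>d-\delta).$$

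Let $\pi$ be a finitely generated abelian group on which $\pi_1(B)$ acts through $\pi_0(G)=\mathbb Z/2$. The groups $H^i(B;\pi)$ are finitely generated, by the Serre spectral sequence of $M\to B\to BG$. We claim that they are finite of odd order for $i>d-\delta$.

If $\pi$ is a finite 2-group, its composition factors are trivial modules $\mathbb F_2$, so the groups vanish. If $\pi$ is torsion-free, the sequence $0\to\pi\to\pi\to\pi/2\to0$ shows that multiplication by two is onto on $H^i(B;\pi)$. If $\pi$ has odd order, the claim is immediate. The general case follows by extensions.

*Step 2: odd obstructions can be removed.* Let $F$ be the space of odd maps $S(V)\to S^{C-1}$, with $G$ acting by precomposition. Restricting to successive equators builds $F$ as a tower of $r$ fibrations, whose fibres are the $i$-fold loop spaces of $S^{C-1}$ for $0\le i<r$. Thus $F$ is $(e-1)$-connected and has finitely generated homotopy groups.

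For odd $q\ge1$, the map $\psi(z,y)=(z^q/|z|^{q-1},y)$ on $S^{C-1}\subset\mathbb C\times\mathbb R^{C-2}$ is odd and has degree $q$. Postcomposition with $\psi$ is a $G$-map of $F$.

If $k<d$ and $i<r$, then $k+i\le2C-4$. By the Freudenthal theorem, $\psi$ acts as multiplication by $q$ on $\pi_{k+i}(S^{C-1})$. The tower then gives $(\psi_*-q)^r=0$ on $\pi_k(F)$. Hence $\psi_*^r$ is $q$ times an integer polynomial in $\psi_*$.

Now build a section of the associated $F$-bundle over $B$, one skeleton at a time. The obstruction to passing from the $k$-skeleton to the next lies in $H^{k+1}(B;\pi_kF)$. This group is zero for $k<e$. For $e\le k<d$, it has some odd order $q$ by Step 1. Postcomposing the section with $\psi^r$ makes its obstruction a multiple of $q$, hence zero. We obtain a section over the $d$-skeleton.

*Step 3: linearization.* The $d$-manifold $M^{\rm free}/G$ is homotopy equivalent to $(M^{\rm free})_{hG}$. Its map to $B$ deforms into the $d$-skeleton, so its $F$-bundle has a section. Since $d\le2e-2$, the linearization theorem deforms this section into the subbundle of linear isometries.

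We obtain isometries $J(x):V\to\mathbb R^C$ with $J(gx)=J(x)g^{-1}$. The columns of $J(x)^\top$ are the required features. ∎

**Proof of Theorem 1.** The nodes are distinct, so $\operatorname{Aut}K$ acts freely on $\mathcal X$. Let $G=\mathrm O(3)$ act about the origin, and put $M=(\mathcal X/\operatorname{Aut}K)^{\rm odd}$. We show that $M/G$ is $\delta$-thick for
$$\delta=\frac{N-1+\dim W}{8}=\frac{D-2N-1}{8}.$$

Split $M/G$ into the open part with no node at the origin ($\epsilon=0$) and its closed complement ($\epsilon=1$). On each part, record the multiset of directions $x_i/\|x_i\|$ of the nonzero nodes, up to $G$. This is a continuous map to $\operatorname{Sym}^{N-\epsilon}(S^2)/G$. It suffices to show that its fibres are $\delta$-thick.

Fix a multiset $\theta$ of directions. If they lie on a line, every graph with these directions is fixed by a reflection, so the fibre is empty. Otherwise the stabilizer $G_\theta$ is finite.

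The graphs in $\mathcal X$ with direction multiset $\theta$ form finitely many components. A component specifies which nodes lie on each ray, and in which order. Using radii and features as coordinates, it is an open polyhedral cone $\Omega\subset\mathbb R^{N-\epsilon}\times W$.

Let $H\le G_\theta\times\operatorname{Aut}K$ be the stabilizer of this component. It acts on $\Omega$ by permuting coordinates. It also embeds in $G$, since a relabelling that preserves each ray and the order along it is trivial. The fibre is a disjoint union of spaces $\Omega^{\rm odd}/H$.

An elementary abelian 2-subgroup $A\le H$ is simultaneously diagonalizable in $\mathrm O(3)$, so $|A|\le8$. It therefore has at least $\delta$ orbits on the coordinates, and $\dim\Omega^A\ge\delta$. By Lemma 8 the fibre is $\delta$-thick.

Apply Lemma 9 with $d=D-3$ and $e=\lfloor\frac78D+\frac N4\rfloor$. Both hypotheses hold, because $d-\delta=\frac78D+\frac N4-\frac{23}8$ and $e\ge\frac78D$. A centred asymmetric graph lies in $M^{\rm free}$. Evaluating the resulting features after centring makes them translation invariant. ∎

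**Proof of Theorem 2.** Centre $\mathcal G_0$, and let $H\le\mathrm O(3)$ be its symmetry group, which is finite. By the slice theorem, it has a neighbourhood $\mathrm O(3)\times_H\Omega$ among centred graphs modulo $\operatorname{Aut}K$. Here $\Omega$ is a ball in an $H$-invariant subspace of codimension six in $\mathbb R^D$.

Let $A\le H$ be an elementary abelian 2-group, and choose axes in which it is diagonal. A node with $j\in\{1,2,3\}$ nonzero coordinates has an $A$-orbit of size at most $2^j$. Its stabilizer fixes those $j$ axes, so the orbit contributes at least $j\ge\frac38 2^j$ dimensions of $A$-fixed displacements. At most one node is at the origin, and $\dim W^A\ge\frac18\dim W$. Hence
$$\dim\Omega^A\ge\delta:=\tfrac18(D-3)-6 .$$
Apply Lemmas 8 and 9 to $M=\mathrm O(3)\times_H\Omega^{\rm odd}$, with $d=D-6$ and $e=\lfloor\frac78D\rfloor+1$. ∎

### A.2 Products of spheres and residues

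Let $T\cong(\mathbb Z/2)^3$ be the group of diagonal sign matrices. Choose any basis $\chi_1,\chi_2,\chi_3$ of its characters. We divide the seven nontrivial characters into blocks and give each a linear form $\ell_\chi$.

| Block | Characters | Forms |
|---|---|---|
| 1 | $\chi_1$ | $t_1$ |
| 2 | $\chi_2,\ \chi_1\chi_2$ | $t_2,\ t_2-t_1$ |
| 3 | $\chi_3,\ \chi_1\chi_3,\ \chi_2\chi_3,\ \chi_1\chi_2\chi_3$ | $t_3,\ t_3-t_1,\ t_3-t_2,\ t_1+t_2+t_3$ |

Given vector bundles $U^\chi$ of positive rank over a closed manifold $P$, put
$$U_i=\bigoplus_{\chi\in\text{block }i}U^\chi\otimes\chi,\qquad \Sigma=S(U_1)\times_PS(U_2)\times_PS(U_3).$$
The group $T$ acts freely on $\Sigma$. Indeed, if $i$ is least with $\chi_i(\tau)=-1$, then $\tau$ acts as $-1$ on $U_i$. When $P$ is a point and each $U^\chi=\mathbb R^m$, we write $\Sigma_m$.

Let $L=\prod_{\chi\ne1}\ell_\chi$. Expand a homogeneous element of $\mathbb Z_2[t,1/L]$ or $\mathbb F_2[t,1/L]$ by geometric series in the region $|t_1|\ll|t_2|\ll|t_3|$. Write $\operatorname{CT}$ for its constant term and $\operatorname{Res}$ for its coefficient of $(t_1t_2t_3)^{-1}$. Negative powers of $t_i$ come only from denominators in block $i$. Consequently,
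$$\operatorname{Res}f=0\quad\text{if the denominator of }f\text{ omits a whole block.}\tag{2}$$

Over $\mathbb F_2$, with $Q_0=t_1t_2(t_1+t_2)$ and $Q_1=t_1^2+t_1t_2+t_2^2$, we have
$$L=Q_0\,t_3^4\,(1+Q_1t_3^{-2}+Q_0t_3^{-3}).\tag{3}$$

Let $\varepsilon_i\in H^*(P)[t_1,t_2,t_3]$ be the equivariant mod 2 Euler class of $U_i$. Classes of positive degree in $H^*(P)$ are nilpotent, so $1/\varepsilon_i$ is a finite sum of fractions with denominators in block $i$.

**Lemma 10.** *Suppose a homogeneous $h\in\mathbb F_2[t]$ is divisible by $t_3^C$ and satisfies $\int_P\operatorname{Res}\big(h/(\varepsilon_1\varepsilon_2\varepsilon_3)\big)=1$. Then every continuous $T$-map $\Sigma\to\mathbb R^C\otimes\chi_3$ has a zero.*

*Proof.* Each $\varepsilon_i$ is monic in $t_i$ and involves no later variable. The Gysin sequences therefore give
$$H^*(\Sigma_{hT})=H^*(P)[t]/(\varepsilon_1,\varepsilon_2,\varepsilon_3).$$
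By (2), the functional in the statement vanishes on this ideal. So $h$, and hence $t_3^C$, is nonzero in the quotient. But $t_3^C$ is the Euler class of $\mathbb R^C\otimes\chi_3$, which would vanish if there were a map without zeros. ∎

### A.3 The lower bound for every size

**Lemma 11.** *Let $\sigma\ne1$ be a character of $T$, and let $m\ge2$ and $C\ge1$. Every continuous $T$-map $\Sigma_m\to\mathbb R^C\otimes\sigma$ has a zero in each of the following cases:*

*(a) $C\le7q$ for a power of two $q<m$, and the basis is chosen with $\sigma=\chi_3$;*

*(b) $C\le7m-224\log_2m$, and the basis is chosen with $\sigma=\chi_1\chi_2\chi_3$.*

*Proof of (a).* By (3), the coefficient of $t_3^0$ in $t_3^7/L$ is $Q_0/Q_0=1$. Squaring preserves constant terms over $\mathbb F_2$, so $\operatorname{CT}(t_3^7/L)^q=1$. Apply Lemma 10 with $h=t_3^{7q}L^{m-q}/(t_1t_2t_3)$. ∎

For (b) we use Morava $E$-theory of height three at the prime two. It is a complex-oriented, even, 2-periodic cohomology theory with $E^0=\mathbb Z_2[[u_1,u_2]]$. Let $[2](X)=2X+\cdots$ be the doubling series of its formal group. Let $e_\chi\in R_0=E^0(BT)$ be the Euler class of $\chi\otimes\mathbb C$, and put $t_i=e_{\chi_i}$. We need three published facts.

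- **Cohomology of $BT$** [17, §5]. We have $E^1(BT)=0$, and $R_0=E^0[[t_1,t_2,t_3]]/([2](t_i))$ is free of finite rank over $E^0$.
- **Level structures** [18, Prop. 4.3], [19, §7]. The ring $R_0$ has a quotient $R$ that is complete regular local of dimension three, with residue field $\mathbb F_2$ and maximal ideal $(t_1,t_2,t_3)$. In $R[[X]]$, the series $[2](X)$ is a unit times $\prod_\chi(X-e_\chi)$. In particular, $2$ is a unit times $\prod_{\chi\ne1}e_\chi$.
- **Morris identity** (see [20]). For positive integers $y$ and $\gamma$,
$$\operatorname{CT}\prod_{i=1}^3(1-t_i)^{-y}t_i^{-2\gamma}\prod_{i<j}(t_j-t_i)^{-2\gamma}=\frac16\prod_{j=0}^2\frac{\Gamma(y+(4+j)\gamma)\,\Gamma(\gamma)}{\Gamma(y+j\gamma)\,\Gamma((j+1)\gamma)\,((j+2)\gamma)!}.$$

*Proof of (b).* Put $m'=\lfloor m/2\rfloor$, and let $k$ be the largest even integer with $k\le m'-16\log_2m'-10$. Then $14k>7m-224\log_2m\ge C$, so $k\ge2$. Suppose there is a map without zeros. Restrict it to $\Sigma_{2m'}=S_1\times S_2\times S_3$, viewed as a product of spheres in complex representations. Enlarge its target to $\mathbb C^{7k}\otimes\sigma$.

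*Step 1: an ideal membership.* Write $E_T^*(Z)=E^*(Z_{hT})$ and $F_i=\prod_{\chi\in\text{block }i}e_\chi$. The map forces $e_\sigma^{7k}=0$ in $E_T^0(\Sigma_{2m'})$.

The Gysin sequence of $S_1$ gives $E^0_T(S_1)=R_0/(t_1^{m'})$ and identifies $E_T^1(S_1)$ with the annihilator of $t_1^{m'}$. This annihilator is killed by $t_1$. Indeed, $[2](t_1)=0$ implies $2^{m'-1}t_1\in t_1^{m'}R_0$, and $R_0$ has no 2-torsion. The next Gysin sequence reads
$$0\to R_0/(F_1^{m'},F_2^{m'})\to E_T^0(S_1\times S_2)\to E_T^1(S_1).$$
The last Gysin sequence gives $e_\sigma^{7k}=F_3^{m'}z$ for some $z$ in the middle group. Since $t_1z$ lies in the left group,
$$t_1e_\sigma^{7k}\in(F_1^{m'},F_2^{m'},F_3^{m'})R_0 .$$

Pass to $R$, which is a quotient of $S=\mathbb Z_2[[t_1,t_2,t_3]]$. The formal group law is additive to first order, and $2$ lies in the maximal ideal of $R$. So each $e_\chi$ has a lift $f_\chi\in\ell_\chi+(t_1,t_2,t_3)^2S$, and we take $f_{\chi_1}=t_1$.

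Choose a unit $u\in S$ such that $\varphi=u\prod_{\chi\ne1}f_\chi$ lifts $2$. The ring $S/(2-\varphi)$ is a three-dimensional regular local domain mapping onto the three-dimensional ring $R$, so it equals $R$. Writing $\tilde F_i=\prod_{\chi\in\text{block }i}f_\chi$, we conclude that
$$\varphi f_\sigma^{7k}\in\mathcal I:=(\tilde F_1^{m'},\tilde F_2^{m'},\tilde F_3^{m'},\,2-\varphi)S.\tag{4}$$

*Step 2: a residue of small valuation.* Put $\Psi=\ell_\sigma^7/L$ and $\gamma=k/2$. Both sides of the Morris identity are polynomials in $y$. Comparing coefficients of $y^{12\gamma}$ gives
$$\operatorname{CT}\Psi^k=\frac{(12\gamma)!\,(\gamma!)^2}{((2\gamma)!)^2\,((3\gamma)!)^2\,(4\gamma)!}.$$
Let $\operatorname{val}$ denote the 2-adic valuation and $s_2$ the binary digit sum. Legendre's formula gives
$$\nu:=\operatorname{val}(\operatorname{CT}\Psi^k)=s_2(\gamma)+s_2(3\gamma)\le2\log_2k+1.$$
Hence $m'\ge k+8\nu+2$.

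For $j\ge1$, let $\mu(j)$ be the least valuation of $\operatorname{Res}(\Psi^kg/L^j)$ over homogeneous $g\in\mathbb Z_2[t]$ of degree $7j-3$. Taking $g=L^j/(t_1t_2t_3)$ shows that $0\le\mu(j)\le\nu$.

Fix the *largest* $j$ minimizing $j+8\mu(j)$, and a polynomial $g$ attaining $\mu=\mu(j)$. Then
$$j+\mu\le8\nu+1,\qquad\mu(j+8i)+i>\mu\quad(i\ge1).\tag{5}$$

*Step 3: higher-order terms cannot cancel it.* Work with series $\sum_{d\ge d_0}a_d$, where $a_d\in\mathbb Z_2[t,1/L]$ is homogeneous of degree $d$. This ring contains $S$, and each $f_\chi$ is invertible in it. Extend $\operatorname{Res}$ by applying it to $a_{-3}$. For $i\in\mathbb Z$, define
$$r_i=\operatorname{Res}\frac{f_\sigma^{7k}g}{\varphi^{k+j+i}}=\operatorname{Res}\Big(\frac{\Psi^kg}{L^{j+i}}\,\Theta_i\Big),$$
where $\Theta_i$ is a product of integer powers of $u$ and of the series $f_\chi/\ell_\chi$.

Each of these series starts with a unit constant, and its degree-$d$ part lies in $L^{-d}\mathbb Z_2[t]$. Both properties pass to products and inverses, so they hold for $\Theta_i$. Only the degree-$7i$ part of $\Theta_i$ contributes to $r_i$. It follows that

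- $r_i=0$ for $i<0$;
- $\operatorname{val}r_0=\mu$;
- $\operatorname{val}(2^ir_i)\ge i+\mu(j+8i)>\mu$ for $i\ge1$, by (5).

Define an additive map $\lambda:S\to\mathbb Q_2$ by the finite sum
$$\lambda(h)=\sum_{i\ge0}2^{-i-1}\operatorname{Res}(h\varphi^{i-m'}).$$
By (2), it vanishes on multiples of each $\tilde F_i^{m'}$. Telescoping gives $\lambda((2-\varphi)h)=\operatorname{Res}(h\varphi^{-m'})\in\mathbb Z_2$. Thus $\lambda(\mathcal I)\subset\mathbb Z_2$.

By (5), $m'-k-j-\mu\ge1$. So (4) puts $h=f_\sigma^{7k}g\,\varphi^{m'-k-j-\mu}$ in $\mathcal I$. However,
$$\lambda(h)=2^{-\mu-1}\sum_{i=0}^{\mu}2^ir_i$$
has valuation $-1$. This is a contradiction. ∎

**Proof of Theorem 3.** Place eight nodes at the corners $(\pm1,\pm2,\pm3)$ of a box. In its interior place $n-1$ further free $T$-orbits. Put the remaining $N-8n$ nodes on the third axis inside the box, symmetrically about the origin. Set all features to zero. This graph is $\mathcal G_0$.

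Perturb the positions and features of the $n-1$ interior orbits, and the features of all edges joining two different free orbits. Each interior orbit contributes $3+a$ copies of the regular representation of $T$. The chosen edges form $8\binom n2$ free orbits, each contributing $b$ copies. So every character occurs $m$ times, and the space of perturbations contains an arbitrarily small copy of $\Sigma_m$.

The convex hull of a slightly perturbed graph is still the box, so every symmetry lies in $T$. Such a symmetry must permute the nodes as it does in $\mathcal G_0$, and so it must fix the perturbation. Since $T$ acts freely on $\Sigma_m$, all graphs in this copy are asymmetric.

The conjugates of $T$ generate $\mathrm O(3)$, so $T$ acts nontrivially on $V$. Choose a unit vector $u\in V$ on which it acts by a character $\sigma\ne1$. Any continuous basis set gives a $T$-map
$$\Sigma_m\to\mathbb R^C\otimes\sigma,\qquad\mathcal G\mapsto\big(\langle u,v_c(\mathcal G)\rangle\big)_{c=1}^C.\tag{6}$$
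With the basis of characters specified in Lemma 11, this map has a zero. At a zero, the basis set is not full-rank. Finally, $m=D/8-O(bN+1)$. ∎

### A.4 The cost of exchanging nodes

We now let a cluster of nodes move inside the box. Fix $\kappa\in\{1,2\}$, and let $n\ge2$ be a power of two.

Assign a unit vector $u_\omega\in\mathbb R^{\kappa+1}\subseteq\mathbb R^3$ to each internal vertex $\omega$ of the complete binary tree with $n$ leaves. Place each leaf at $\sum_\omega\pm3^{-\operatorname{depth}\omega}u_\omega$, where the sum runs over its ancestors and the signs record the branches taken. These $n$ points are distinct.

Dividing by the automorphisms of the tree gives a closed manifold $P_n$ of dimension $\kappa(n-1)$, which parametrizes unordered clusters. It satisfies
$$P_1=\text{point},\qquad P_{2n}=S^\kappa\times_{\mathbb Z/2}(P_n\times P_n).$$
Let $\xi$ be the rank-$n$ bundle over $P_n$ of real functions on the cluster. Put $p(t)=\sum_iw_i(\xi)t^{n-i}$, where the $w_i$ are Stiefel–Whitney classes.

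**Lemma 12.** *With $\mathcal N=\sum_{\pi\in\mathrm S_3}t_{\pi(1)}^{4n}t_{\pi(2)}^{2n}t_{\pi(3)}$, we have, over $\mathbb F_2$,*
$$\int_{P_n}\prod_{\chi\ne1}p(\ell_\chi)^{-3\kappa}=\big(\mathcal N/L^{4n}\big)^\kappa .$$

*Proof.* We verify three classical properties of $P_n$ (compare [13]).

First, $p(t)^{2\kappa}=t^{2\kappa n}$, because $\xi^{\oplus2\kappa}$ is trivial. Indeed, a trivialization over $P_n$ identifies the corresponding bundle over $P_{2n}$ with $(\mathbb R\oplus\eta)^{\oplus2\kappa n}$. Here $\eta$ is pulled back from the tautological line over $\mathbb{RP}^\kappa$. Complex or quaternionic multiplication trivializes $\eta^{\oplus2\kappa}$, and the claim follows by induction.

Second, $\int_{P_n}w_{n-1}(\xi)^\kappa=1$, and hence $\int_{P_n}p(t)^\kappa=t^\kappa$. To see this, take the last $\kappa$ coordinates in $\mathbb R^{\kappa+1}$ of the cluster, modulo translation. They form a section of $(\xi/\mathbb R)^{\oplus\kappa}$. By the Haar basis, this section is an invertible linear function of the last $\kappa$ coordinates of the $u_\omega$. Its zeros are therefore transverse, and they occur when every $u_\omega$ lies on the first axis. These $2^{n-1}$ choices give a single point of $P_n$.

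Third, the class of $P_n$ in $H_*(B\mathrm S_n)$ comes from $H_*(BA_n)$, where $A_n$ is the elementary abelian group of order $n$ acting regularly. Write $D_2X=(X\times X)_{h\mathbb Z/2}$. By Steenrod's computation [21, Chs. VII–VIII], the kernel of $H^*(D_2X)\to H^*(B\mathbb Z/2\times X)$ consists of transfers from $X\times X$.

Suppose inductively that $[P_n]$ comes from $x\in H_*(BA_n)$. Then $[P_{2n}]$ comes from the extended square $e_\kappa\otimes x\otimes x\in H_*(D_2BA_n)$. This class pairs to zero with transfers, because $[S^\kappa]$ vanishes in $S^\infty$. By duality it comes from $B\mathbb Z/2\times BA_n=BA_{2n}$.

On $BA_n$, the polynomial $p(t)=\prod_{\alpha\in H^1(BA_n)}(t+\alpha)$ is additive. In characteristic two, the product of the seven nonempty subset sums of $y_1,y_2,y_3$ is the Moore determinant $\sum_\pi y_{\pi(1)}^4y_{\pi(2)}^2y_{\pi(3)}$. The three properties now give
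$$\int_{P_n}\prod_{\chi\ne1}p(\ell_\chi)^\kappa=\int_{P_n}\sum_\pi p(t_{\pi(1)})^{4\kappa}p(t_{\pi(2)})^{2\kappa}p(t_{\pi(3)})^\kappa=\mathcal N^\kappa .$$
The lemma follows because $p(t)^{-3\kappa}=p(t)^\kappa/t^{4\kappa n}$. ∎

**Proof of Theorem 4.** Write $N=8n+16$. Take $\kappa=1$ when $a=0$ and $\kappa=2$ when $a=3$, so that $3+a=3\kappa$.

Use the eight corners of the box, one further free orbit inside it, and the eight reflections of a small cluster from $P_n$. Place the cluster inside an open octant of the box, away from the other nodes. Set all features to zero, and perturb the positions and features of all nodes except the corners.

For each character $\chi$, these perturbations form the bundle $U^\chi=(\xi\oplus\mathbb R)^{\oplus3\kappa}$ over $P_n$. Since $P_n$ is compact, the convex hull argument applies uniformly. So a sufficiently small copy of $\Sigma$ consists of asymmetric graphs. Choose the basis of characters so that the character $\sigma$ in (6) is $\chi_3$.

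Here $\varepsilon_1\varepsilon_2\varepsilon_3=L^{3\kappa}\prod_{\chi\ne1}p(\ell_\chi)^{3\kappa}$. Take the polynomial
$$h=t_3^{22\kappa n}\,\frac{L^{3\kappa}}{t_1t_2^{1+\kappa}t_3}.$$
By Lemma 12,
$$\int_{P_n}\operatorname{Res}\frac{h}{\varepsilon_1\varepsilon_2\varepsilon_3}=\operatorname{CT}\Big(\frac{t_3^{22n}\mathcal N}{t_2L^{4n}}\Big)^\kappa.\tag{7}$$
The exponent $\kappa$ does not affect a constant term over $\mathbb F_2$. Moreover,
$$\mathcal N=t_1(t_2^2t_3+t_2t_3^2)^{2n}+t_2(t_1^2t_3+t_1t_3^2)^{2n}+t_3(t_1^2t_2+t_1t_2^2)^{2n}.$$
After division by $t_2L^{4n}$, the first and third terms contain only odd powers of $t_2$. They contribute nothing. Since $2n$ is a power of two, (7) equals
$$\operatorname{CT}\frac{t_3^{11}(t_1^2t_3+t_1t_3^2)}{L^2}.$$
By (3), the coefficient of $t_3^0$ in this fraction is
$$\Big(\frac{t_1Q_1}{Q_0}\Big)^2=\Big(1+\frac{t_1^2}{t_2(t_1+t_2)}\Big)^2,$$
whose constant term is $1$.

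By Lemma 10, the map (6), now defined on $\Sigma$, has a zero whenever $C\le22\kappa n$. Therefore $C^*>22\kappa n=\kappa\big(\frac{11}4N-44\big)$. ∎
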